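# Oscillatory Associative Memory at the Shannon Limit for Weak Cues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical Kuramoto oscillators with equal attractive couplings can have exponentially many stable phase-locked configurations. We determine, in the limit of weak cues, the largest exponential rate at which such configurations can also be retrieved. A cue is obtained by adding independent Gaussian noise to all $n$ phases of a memory, leaving an overlap $\rho$. Shannon's bound allows at most $e^{nI(\rho)+o(n)}$ retrievable memories for any dynamics, where $I(\rho)\sim\rho^2$ as $\rho\to0$. For every $\varepsilon>0$ and every sufficiently small $\rho$, we construct arbitrarily large unweighted graphs with at least $e^{(1-\varepsilon)nI(\rho)}$ stable configurations. Every stable configuration is retrieved exactly with probability tending to one, so there are no spurious memories. The graphs depend on $\rho$ and are not sparse, and the stored patterns form a code rather than an arbitrary list.

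## I. Introduction

An associative memory should hold many patterns and recover them from poor cues. Guo et al. [1] showed that the first goal can be met by the simplest oscillator model: a chain of cycles of identical Kuramoto oscillators has exponentially many stable configurations, all of which can be listed. They left open the description of the basins of attraction and the design of networks of maximal capacity.

The two questions are linked, because disjoint basins must share the state space. Shannon's theory [3] turns this into an upper bound on the number of memories that survive a given noise. That bound allows an arbitrary external decoder at no cost. An oscillator network must act as its own decoder, and the oscillators that do the decoding count toward its size and are corrupted like the others. In this paper we show that, for weak cues, these constraints cost asymptotically nothing, even when all couplings are equal.

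**Related work.** Hebbian oscillator networks with a second harmonic retrieve on the order of $n/\log n$ patterns without error [4]. For the networks of [1], retrieval is guaranteed when every phase error is below a threshold of at most $\pi/4$ [2]. Gaussian noise of any fixed variance violates this condition in a large network. Many-body interactions increase capacity [5], and an exponential interaction, with one energy term per pattern, supports exponentially many patterns with a fixed fraction of errors [6]. Among binary networks, Hillar and Tran [7] obtained $e^{\Theta(\sqrt n)}$ robust memories. Chaudhuri and Fiete [8] obtained exponentially many that tolerate a small fraction of errors, using signed weights and leaving many spurious minima. To our knowledge, no earlier Kuramoto network has been shown to approach Shannon's bound.

We borrow several ideas. Our code concatenates [10] orthogonal signals, which are optimal at low signal-to-noise ratio [9], with a locally testable code. Good codes of this kind were found in [12], [13], and we use those of Lin and Hsieh [14], with an expansion argument in the style of [11]. Replacing nodes by cliques appears in [15], our test vectors come from [16], and the Möbius description of a clique comes from [17]. Our gadgets resemble the mediator gadgets of [18], and the seeding of an instability by weak inputs recalls the parametron [19].

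**Contributions.** First, we construct unweighted Kuramoto networks whose stable configurations are exactly the synchronized state and one mirror pair for each word of an error-correcting code. Second, we prove that each of them is retrieved from a cue with the small overlap for which the network is designed. Third, we show that the storage rate matches Shannon's bound up to a factor that tends to one as the overlap tends to zero. The mechanism is new, as far as we know. A weak cue leaves every clique of the graph nearly incoherent, and larger cliques synchronize sooner. Each clique therefore takes its phase from the larger ones, and the symmetric network performs a feedforward computation as it starts.

**Organization of the paper.** Section II formulates the problem. Section III states the main theorem, constructs the networks and classifies their stable configurations. Section IV proves retrieval, and Section V concludes. The Appendix contains three lemmas.

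## II. Problem formulation and background

Let $\mathcal G$ be a connected simple graph on $n$ nodes. In a rotating frame, identical Kuramoto oscillators on $\mathcal G$ obey
$$\dot\theta_i=\sum_{j\sim i}\sin(\theta_j-\theta_i).\tag{1}$$
This is the gradient flow of $E(\theta)=-\sum_{i\sim j}\cos(\theta_i-\theta_j)$, where the sum is over edges. Phase-locked configurations are the equilibria of (1), and we identify those that differ by a common rotation.

Call an equilibrium *second-order* if its Hessian is positive semidefinite. Every stable equilibrium is second-order. By Łojasiewicz's theorem and the center-stable manifold theorem, almost every trajectory converges to a second-order equilibrium (see [20, Lemma A.1]).

A *cue* for $\theta^*$ is obtained by adding independent $\mathcal N(0,\sigma^2)$ variables to all $n$ phases, modulo $2\pi$. Its *overlap* is
$$\rho=\mathbb E\cos(\theta_i(0)-\theta_i^*)=e^{-\sigma^2/2}.$$
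We say that $\theta^*$ is *retrieved* if the trajectory from the cue converges to $\theta^*$. Relative to the uniform law, the noise has density $q(\phi)=1+2\sum_{k\ge1}\rho^{k^2}\cos k\phi$. Its Shannon capacity is
$$I(\rho)=\frac1{2\pi}\int_0^{2\pi}q\ln q\,d\phi=(1+o(1))\rho^2\qquad(\rho\to0).$$
The following bound is classical.

**Proposition II.1 (Shannon's bound).** *If a deterministic dynamics on $n$ phases retrieves each of $p$ configurations with probability at least $1/2$, then $\ln p\le nI(\rho)+O_\rho(\sqrt n)$.*

*Proof.* The logarithm of the density of a cue, evaluated at the cue, is a sum of $n$ independent bounded variables of mean $I(\rho)$. For a suitable $c$, it is at most $nI(\rho)+c\sqrt n$ with probability at least $3/4$. Each of the $p$ disjoint basins therefore has uniform measure at least $\frac14e^{-nI(\rho)-c\sqrt n}$. ∎

**Remark 1 (Strong cues).** A Kuramoto network has fewer than $4^n$ nondegenerate equilibria [21], while $I(\rho)\to\infty$ as $\rho\to1$. Exponentially stable memories therefore cannot approach Shannon's bound at every noise level. □

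We write bits as $\pm1$, so that the all-ones word lies in every linear code.

**Theorem II.2 (Lin and Hsieh [14]).** *For every $\varepsilon>0$ there are constants $\delta_0\in(0,1)$ and $w$, and linear codes $\mathcal C\subset\{\pm1\}^N$ of arbitrarily large length with $|\mathcal C|\ge2^{(1-\varepsilon)N}$, defined by parity checks of bounded size. The checks have positive integer weights, and those containing any given bit have total weight $w$. If $\Delta(x)$ denotes the weight of the checks violated by $x$, then:*

- **(L1)** *the checks meeting a set $S$ of at most $\delta_0N$ bits have weight at least $\frac{15}{16}w|S|$;*
- **(L2)** *if $0<\Delta(x)\le\delta_0N$, then flipping some bit of $x$ decreases $\Delta$.*

In [14] the checks form two families, and the weights are constant on each. Property (L1) is the lossless expansion of both families (Theorem 9 and Corollary 12), and (L2) is the linear locally minimal distance (Corollary 21). By (L1), distinct codewords differ in more than $\delta_0N$ bits, because every check that meets their difference meets it at least twice.

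## III. Associative Kuramoto networks at the Shannon limit

**Theorem III.1 (Optimal capacity for weak cues).** *For every $\varepsilon\in(0,1)$ there is $\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$ there is a sequence of connected unweighted graphs, with $n\to\infty$, such that:*

1. *The network (1) has a finite number $p\ge e^{(1-\varepsilon)nI(\rho)}$ of stable phase-locked configurations. All are locally exponentially stable, and almost every trajectory converges to one of them.*
2. *Every stable phase-locked configuration is retrieved from a cue of overlap $\rho$ with probability tending to one as $n\to\infty$, uniformly over the configurations.*

Together with Proposition II.1, this shows that the largest rate $(\ln p)/n$ at which large Kuramoto networks can retrieve is $(1+o(1))\rho^2$ as $\rho\to0$. Weights, repulsive couplings and many-body interactions cannot improve the leading term.

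We construct the graphs in four steps. Throughout, $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$.

**Step 1: a spin energy.** Take a code from Theorem II.2 and an integer $k$. Put $M=2^k$, and group the bits into $m=\lfloor N/k\rfloor$ blocks of size $k$, leaving fewer than $k$ over. Choose $M$ rows of the Sylvester–Hadamard matrix of order $2M$, other than the all-ones row. Denote them by $\xi^\alpha$, for $\alpha\in\{\pm1\}^k$.

The *spins* are the $N$ bits, one *reset* spin $y$, and, in each block, $2M$ *sensors* and $M$ *detectors*. When the bits of a block read $\alpha$, the *target* of its sensor $j$ is $\xi_j^\alpha$. The target of its detector $\alpha'$ is $+1$ if $\alpha'=\alpha$ and $-1$ otherwise. Let $|x|$ count the negative bits, put $\kappa=\delta_0/(240M)$, and define
$$H=\frac{1+y}2\,\Delta(x)+\frac{1-y}2\,\frac{\delta_0}4\,(N+|x|)+10\kappa\,\#\{\text{sensors and detectors off target}\}.$$
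For $x\in\mathcal C$, let $\sigma^x$ be the configuration with bits $x$, $y=1$ and all targets met. Then $H(\sigma^x)=0=\min H$.

The reset spin is *global* and has multiplicity $\mu_y=m$. The other spins are *local* and have $\mu_v=1$. We identify $+1$ and $-1$ with the phases $0$ and $\pi$, extend $H$ multilinearly, and set
$$U(\psi)=H(\cos\psi)+\kappa\sum_v\mu_v\sin^2\psi_v .$$

**Step 2: attractive couplings.** A *network with fields* has energy
$$-\sum_{\{u,v\}}a_{uv}\cos(\psi_u-\psi_v)-\sum_v\langle f_v,e^{\mathrm i\psi_v}\rangle,\qquad a_{uv}\ge0,\quad f_v\in\mathbb C .$$
A *gadget* is such a network whose nodes are divided into *terminals* and *inner nodes*. The terminals have no fields and no edges among themselves. We require its energy $G(\psi,\phi)$ to satisfy, for all terminal phases $\psi$:

- **(G1)** $G(\psi,\cdot)$ has exactly one second-order equilibrium $\phi(\psi)$, and its Hessian there is positive definite;
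- **(G2)** for each inner node $v$, the sum $f_v+\sum_{u\text{ terminal}}a_{uv}e^{\mathrm i\psi_u}$ is nonzero, and the gradient flow of $G(\psi,\cdot)$ from the arguments of these sums (the *start state*) converges to $\phi(\psi)$.

Its *effective energy* is $G(\psi,\phi(\psi))$.

Let $B,\nu>0$. The function $U+B\sum_{\text{sensors}}\sin\psi_v$ is a sum of one term per check, one per bit and one per block. The terms are of boundedly many types, and spin $v$ occurs in $O(\mu_v)$ of them. By Lemma A.1, each type has a gadget whose effective energy is within $\nu$ of it in $C^2$, up to a constant. Attach a copy for each term. Inner nodes are local.

Next put $\beta=(1+\varepsilon)\sqrt{M\ln M/2}$ and $J_\alpha=\{j:\xi_j^\alpha=1\}$. In each block:

- give each sensor the field $\mathrm iB$;
- join detector $\alpha$ with weight $\nu$ to the sensors in $J_\alpha$, and give it the field $-\nu(\beta/B+\mathrm iM)$;
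- join bit $l$ with weight $\nu$ to the detectors with $\alpha_l=1$, and give it the field $\nu(M/2-1)$.

Let $F$ be the resulting energy and $\bar F$ its minimum over the inner phases. Up to a constant, $\bar F-U$ is a sum of terms as above, with $C^2$ norms that tend to zero with $\nu$.

**Step 3: a pentagon replaces the fields.** Add five global nodes, with phases $\vartheta_0,\dots,\vartheta_4$ and multiplicity $m$, joined in a cycle by edges of weight $\Lambda m$. This is one cell of the network in [1]. Let $P$ be the energy of the unit-weight pentagon and let $\vartheta_j^*=2\pi j/5$. Delete the fields, and join every earlier node $v$ to node $j$ with weight
$$A\mu_v+\tfrac25\langle f_v,e^{\mathrm i\vartheta_j^*}\rangle .$$
Here $A$ exceeds every $|f_v|$ and every $\mu_v^{-1}\sum_ua_{uv}$, so the weights are positive. Call the new energy $F_\Lambda$. Since $\sum_j\langle f,e^{\mathrm i\vartheta_j^*}\rangle e^{\mathrm i\vartheta_j^*}=\frac52f$, it equals $F$ plus a constant when $\vartheta=\vartheta^*$.

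**Step 4: cliques replace the weights.** Put
$$b=(1+2\varepsilon)\sqrt{\frac{\ln M}{2M}},\qquad g=\lceil b^2/\rho^2\rceil,\qquad W=g^{3/2}.$$
Replace node $v$ by a clique consisting of $\mu_v$ *parts* of $\ell_v$ oscillators each, with sizes rounded up as follows.

| Node | Sensor | Detector, pentagon | Bit, reset | Inner |
|---|---|---|---|---|
| $\ell_v$ | $g$ | $g^{0.95}$ | $g^{0.9}$ | $g^{0.85}$ |

Assign the local nodes to blocks, boundedly many to each, and index the parts of each global clique by the blocks. An edge of weight $a$ between local nodes becomes $\lceil Wa\rceil$ edges between their cliques, with degrees on each side differing by at most one. If one end is global, use the part indexed by the block of the other end. If both are global, do this in each block with weight $a/m$.

This defines a connected simple graph $\mathcal G$. An oscillator of clique $v$ has $O(W/\ell_v)$ neighbors outside it, or $O(\Lambda W/\ell_v)$ for a pentagon clique.

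**Remark 2 (Order of the parameters).** The code constants determine $\delta=\delta_0/(48w)$ and a small angle $r_0$, fixed in Proposition IV.1. We then choose, in order, $M$ large, $B$ large, a small angle $r$, $\nu$ small, the gadgets, and $A$. Constants in $O(\cdot)$ may depend on these choices. Finally we choose $\Lambda$, then $g$ (that is, $\rho$), then $m$. Accordingly, $o(1)$ denotes a quantity that vanishes when $m\to\infty$, then $g\to\infty$, then $\Lambda\to\infty$. All estimates are uniform in the codeword. □

We first show that there is no room for unintended stable states. The existence of the intended ones is proved in Section IV.

**Theorem III.2 (No spurious memories).** *With the parameters chosen as in Remark 2, every nonsynchronized second-order equilibrium of $\mathcal G$ represents a codeword $x$, after a rotation and possibly the reflection $\theta\mapsto-\theta$. This means that the pentagon oscillators are within $o(1)$ of $\vartheta^*$ and the spin oscillators are within $2r$ of $\sigma^x$. Each codeword is represented by at most one such equilibrium, which is locally exponentially stable.*

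*Proof.* Let $\mu=\operatorname{diag}(\mu_v)$ and $\|u\|_\mu^2=u^\top\mu u$. Call a point *$\eta$-stable* for an energy $V$ if $|\partial_vV|\le\eta\mu_v$ for all $v$ and $\nabla^2V\succeq-\eta\mu$. Distances are in the maximum norm. We follow the four steps.

*The energy $U$.* Every spin configuration other than the $\sigma^x$ has a spin $v$ whose flip lowers $H$ by at least $10\kappa\mu_v$. This is clear if a target is missed. Otherwise, note that flipping a bit changes the last term of $H$ by at most $\delta_0/8$, and use the following flips.

- If $y=-1$ and $|x|>0$, flip a negative bit.
- If $y=-1$ and $|x|=0$, flip $y$.
- If $y=1$ and $\Delta(x)>\delta_0N$, flip $y$.
- If $y=1$ and $0<\Delta(x)\le\delta_0N$, use (L2).

Write $c_v=\cos\psi_v$, $s_v=\sin\psi_v$ and $h_v=\mu_v^{-1}\partial H/\partial c_v$. Then
$$\mu_v^{-1}\partial_vU=-s_v(h_v-2\kappa c_v),\qquad \mu_v^{-1}\partial_v^2U=-c_v(h_v-2\kappa c_v)-2\kappa s_v^2.\tag{2}$$
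At an $\eta$-stable point, (2) gives $|s_v|^3\le\eta/\kappa$ and $c_vh_v\le2\kappa+\eta$. For small $\eta$, the point is therefore close to a spin configuration in which no flip lowers $H$ by more than $5\kappa\mu_v$. That configuration is some $\sigma^x$. At $\sigma^x$, the gradient of $U$ vanishes and $\mu^{-1}\nabla^2U$ is diagonal with entries at least $2\kappa$.

*The energy $F$.* For small $r$ and $\nu$, the matrix $\mu^{-1}\nabla^2\bar F$ is diagonally dominant with margin $\kappa$ on the box of radius $r$ about $\sigma^x$. A short step of $-\mu^{-1}\nabla\bar F$ is then a contraction of this box into itself. Let $\psi^x$ be its fixed point, completed by the minimizing inner phases.

As $\eta\to0$, (G1) and compactness force the inner phases of an $\eta$-stable point of $F$ toward $\phi(\psi)$. Testing the Hessian on vectors $(u,D\phi\,u)$ shows that its spin phases are $\eta'$-stable for $\bar F$, with $\eta'\to0$. By the previous step they lie in one of the boxes, and by contraction the point tends to $\psi^x$. This is uniform in $m$, because there are boundedly many gadget types.

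The Hessian of $F$ at $\psi^x$ is block diagonal for the splitting $(u,D\phi\,u)+(0,u')$. Hence $\nabla^2F(\psi^x)\succeq\gamma\mu$ for some $\gamma>0$ independent of $m$.

*The energy $F_\Lambda$.* At an equilibrium of $P$, the five phase differences have equal sines. Their cosines thus have equal absolute values, which are nonzero because $5\pi/2\notin2\pi\mathbb Z$. If one cosine is negative, changing that difference by $-4t$ and the others by $t$ is a direction of negative curvature. So the second-order equilibria of $P$ are synchrony and $\pm\vartheta^*$, and these are nondegenerate modulo rotation.

Fix $\vartheta_0=0$. At a $\Lambda^{-1}$-stable point of $F_\Lambda$, the vector $\vartheta$ is $O(1/\Lambda)$-stable for $P$, and so is within $o(1)$ of one of these three. Near synchrony, node $v$ receives a field of size about $5A\mu_v$ from the pentagon and at most $A\mu_v$ from the rest. All phases are then within $\pi/4$ of zero. Near $\vartheta^*$, the remaining phases are $o(1)$-stable for $F$, and so are within $o(1)$ of some $\psi^x$.

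Let $Q_x$ be a small box about $(\psi^x,\vartheta^*)$, with radius independent of $\Lambda$. On $Q_x$, the $\psi$-block of the Hessian is at least $\gamma\mu/2$. The block of $\vartheta_1,\dots,\vartheta_4$ is at least a positive multiple of $\Lambda m$, and the mixed block is bounded in $\|\cdot\|_\mu$. Thus $\nabla^2F_\Lambda\succeq\gamma\mu/4$ on $Q_x$, with $\vartheta_0$ fixed.

*The energy $E$.* Take a second-order equilibrium and a clique of size $L$. Let $Z$ be its order parameter, the average of $z_i=e^{\mathrm i\theta_i}$. Its external degrees are at most $\eta L$, where $\eta\to0$ as $g\to\infty$. Adding the Hessian forms of the vectors $\cos\theta_i$ and $\sin\theta_i$, supported on the clique, gives
$$0\le\sum_{i,j}\bigl[\cos(\theta_i-\theta_j)-\cos^2(\theta_i-\theta_j)\bigr]+\eta L^2\le L^2\bigl(|Z|^2-\tfrac12+\eta\bigr).$$
Each oscillator points along the sum of its neighbors, so it is within $O(\eta+1/L)$ of $\arg Z$.

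Testing with vectors constant on cliques now shows that the clique phases are $\Lambda^{-1}$-stable for $F_\Lambda$. In the case near synchrony, all oscillators lie in an open half circle. An extreme oscillator must then agree with its neighbors, and connectedness gives exact synchrony.

Otherwise, up to rotation and reflection, the equilibrium lies in the following convex set: the clique means are in $Q_x$, and the oscillators are within $g^{-0.1}$ of their clique means. We claim that the Hessian of $E$ is positive definite on this set. Split a tangent vector as $\bar u+u^\perp$, where $\bar u$ is constant on cliques and $u^\perp$ has zero mean on each. Put $X=\sum_v\mu_v\ell_v\|u_v^\perp\|^2$.

Internal edges contribute at least $X/2$. The sum of $(u_i^\perp-u_j^\perp)^2$ over external edges is at most $2\eta X$. By Cauchy–Schwarz, external edges contribute at least
$$\tfrac\gamma5W\|\bar u\|_\mu^2-O\bigl(\sqrt{\Lambda W\eta X}\,\|\bar u\|_\mu\bigr)-2\eta X.$$
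The total is positive for large $g$. This gives uniqueness and exponential stability. ∎

## IV. Retrieval from weak cues

Call a clique *locked* if it satisfies the hypothesis of Lemma A.2 with a tolerance $\epsilon$ that tends to zero as $g\to\infty$. Almost all its oscillators, the *bulk*, then stay near its mean phase $\psi_v$ forever. Call a part of a locked global clique locked if all but a fraction $\epsilon$ of it is in the bulk. At most $\epsilon m$ parts fail to be locked.

Internal forces cancel in the mean phase. Hence, if clique $v$ and the cliques and parts adjacent to it are locked,
$$\dot\psi_v=-\frac W{\ell_v}\bigl(\mu_v^{-1}\partial_vF_\Lambda+o(1)\bigr).\tag{3}$$
Whatever its neighbors do, $|\dot\psi_v|=O(\Lambda W/\ell_v)$.

A state is *ready for* $x\in\mathcal C$ if the following hold.

- **(R1)** The global cliques are locked, the pentagon is within $o(1)$ of $\vartheta^*$, and the reset spin is within $r_0/2$ of $0$.
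- **(R2)** All but $o(m)$ gadgets are *working*. This means that their nodes and the adjacent global parts are locked, and their inner phases are within $o(1)$ of the start state.
- **(R3)** All but $(2\delta+o(1))N$ bits are locked within $r_0/2$ of their values in $x$.

**Proposition IV.1 (Correction of the remaining errors).** *Each $x\in\mathcal C$ is represented by an exponentially stable equilibrium $\theta^x$, and almost every state that is ready for $x$ converges to $\theta^x$.*

*Proof.* Let $S_0$ consist of the exceptional bits in (R3) and the bits of gadgets that are not working, so that $|S_0|\le3\delta N$. Enlarge this set one bit at a time, adding a bit whenever at least a quarter of the weight of its checks meets the current set. After $|S_0|>0$ additions, a set of size $2|S_0|$ would meet checks of weight at most $\frac74w|S_0|$, contrary to (L1). The process therefore stops at a set $S$ with
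$$|S|\le6\delta N=\delta_0N/(8w).$$
Call the reset spin and the bits outside $S$ *safe*.

Suppose the safe spins agree with $\sigma^x$ and all other spins are arbitrary. Flipping a safe bit raises $H$ by at least $w/2-\delta_0/8$. Flipping $y$ raises it by at least $\delta_0N/4-w|S|\ge\delta_0N/8$. By multilinearity, half of each bound persists when the safe phases are within $r_0$ of $\sigma^x$ and the other phases are arbitrary. Here $r_0<\pi/4$ depends only on the code constants. By (2), a safe spin at distance exactly $r_0$ then feels a restoring force
$$|\mu_v^{-1}\partial_vU|\ge\frac{\delta_0}{32}\sin r_0.\tag{4}$$

We now compare the true forces with those of $U$. The pentagon obeys
$$\dot\vartheta=-\frac W{\ell_v}\bigl(\Lambda\nabla P(\vartheta)+O(1)\bigr)$$
whatever the other oscillators do. Since $\vartheta^*$ is a nondegenerate minimum modulo rotation, the pentagon stays within $o(1)$ of a rotation of $\vartheta^*$ forever. Measure all phases from $\vartheta_0$. This frame turns at speed $O(\Lambda W/g^{0.95})$, which is negligible in (3) for bits, the reset spin and inner nodes.

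In the time $Wt/g^{0.85}$, the inner phases of a working gadget follow its gradient flow up to an error $o(1)$, while its terminals move at speed $o(1)$. By (G2) and compactness, they enter any prescribed neighborhood of $\phi(\psi)$ in bounded time. Meanwhile the terminals move by $o(1)$. By (G1), $\phi(\psi)$ is exponentially stable uniformly in $\psi$, so the inner phases stay close to it forever.

From then on, the normalized force on a safe spin is as close as we wish to $-\mu_v^{-1}\partial_v\bar F$. This includes the reset spin, since only $o(m)$ gadgets are not working. For small $\nu$, the total deviation from $-\mu_v^{-1}\partial_vU$ is smaller than the bound (4). No safe spin can therefore be the first to leave its arc of radius $r_0$.

Almost every such trajectory converges to a second-order equilibrium. By Theorem III.2, the limit represents a codeword. That codeword agrees with $x$ outside $S$, so it equals $x$.

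Finally, synchronize every clique, with the pentagon at $\vartheta^*$, the spins at $\sigma^x$ and the gadgets at their start states. A neighborhood of this state is ready for $x$, so $\theta^x$ exists. ∎

It remains to show that the network prepares a ready state by itself.

**Proposition IV.2 (Start-up from a weak cue).** *With probability tending to one as $m\to\infty$, the trajectory from a cue for $\theta^x$ is ready for $x$ at time $t_0=g^{-0.85}\ln^2g$.*

*Proof.* Each initial phase is within $O(\rho)$ of uniform in total variation. By independence:

- (a) the empirical law of $L$ initial phases has expected Wasserstein distance $O(L^{-1/2}+\rho)$ from uniform, as follows by bounding the variance of its distribution function;
- (b) for any $d$ oscillators, $\mathbb E|\sum_jz_j(0)|\le\sqrt d+\rho d$.

The events used below for a local clique depend on the initial phases of boundedly many neighboring local cliques. By Chebyshev's inequality, their frequencies concentrate as $m\to\infty$. Also, a locked clique moves by only $O(\Lambda g^{-0.2}\ln^2g)$ before time $t_0$.

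*Global cliques.* Apply Lemma A.3 in the time $\tau=m\ell_vt$, with $\eta=\rho$ and $h=0$. The external input vanishes as $m\to\infty$. By the law of large numbers, $Z(0)/\rho$ approaches the order parameter of the clique in $\theta^x$. So the global cliques lock near their phases in $\theta^x$, in a time that tends to zero as $m\to\infty$. Taking $r<r_0/8$, we obtain (R1).

*Local cliques.* We treat the sensors, detectors, bits and inner nodes as four successive stages. For node $v$, apply Lemma A.3 with
$$\tau=\ell_vt,\qquad \eta=W/\ell_v^2,\qquad h_i=\frac{\ell_v}W\sum_{j\sim i,\ j\text{ external}}z_j .$$
The four values of $\eta$ are of order $g^{-0.5}$, $g^{-0.4}$, $g^{-0.3}$ and $g^{-0.2}$. By (a), the Wasserstein hypothesis holds outside an arbitrarily small fraction of the cliques, once the constant in the lemma is large. Moreover $Z(0)/\eta\to0$ in probability, except for the sensors.

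Consider the input to $v$ on a bounded interval of $\tau$. Global cliques and those of earlier stages lock at a time $\tau=o(1)$, because $\ell_v\ln^2g/\ell_u\to0$ when $u$ is in an earlier stage. Oscillators of a later stage $u$ have speed $O(\ell_u)$, so they move by $o(1)$. Neighbors of the same stage occur only among inner nodes. Their order parameters stay $O(\eta)$ by Gronwall's inequality, so their oscillators also move by $o(1)$. By (b), the neighbors of the same or a later stage contribute $o(1)$ to $h_i$, in absolute value averaged over $i$.

Thus the lemma applies with $h$ equal, up to $o(1)$, to $f_v$ plus the input from the spins that have already locked. For an inner node, this gives exactly the start state of (G2). For the spins of a block, put $\zeta_j=\sqrt g\,Z_j(0)$ and $[z]=z/|z|$. Up to $o(1)$, the sensors, detectors and bits lock at
$$z_j=[\mathrm iB+\zeta_j],\qquad z_\alpha=\Bigl[\sum_{j\in J_\alpha}z_j-\mathrm iM-\frac\beta B\Bigr],\qquad z_l=\Bigl[\sum_{\alpha:\,\alpha_l=1}z_\alpha+\frac M2-1\Bigr].\tag{5}$$
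This requires the bracketed sums to be bounded away from zero. For Lebesgue-almost every $\zeta$, the first is nonzero and the other two have negative imaginary parts.

Suppose the bits of $x$ in this block read $\alpha$. By the central limit theorem, the $\zeta_j$ are asymptotically independent complex Gaussians, with independent real and imaginary parts of variance $1/2$. Their means are within $3rb$ of $b\xi_j^\alpha$. The sums are therefore bounded away from zero outside an arbitrarily small fraction of the blocks. All but $o(m)$ local cliques lock as stated by time $t_0$, which gives (R2).

*Correctness of the bits.* First take exact Gaussians with means $b\xi_j^\alpha$. The rows $\xi^{\alpha'}$ and the all-ones row are orthogonal, so
$$T_{\alpha'}:=\sum_{j\in J_{\alpha'}}\operatorname{Re}\zeta_j=\frac{\sqrt M}2(Y_0+Y_{\alpha'})+(1+2\varepsilon)\sqrt{\frac{M\ln M}2}\;\mathbf 1_{\alpha'=\alpha},$$
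where $Y_0$ and the $Y_{\alpha'}$ are independent standard normal variables. With probability tending to one as $M\to\infty$,
$$\max_{\alpha'}|Y_{\alpha'}|\le\sqrt{2\ln M},\qquad |Y_0|+|Y_\alpha|<\varepsilon\sqrt{2\ln M}.$$
On this event, $T_\alpha>\beta$ and $T_{\alpha'}<\beta$ for all $\alpha'\ne\alpha$. Choose $M$ so that it has probability greater than $1-\delta/2$.

As $B\to\infty$, we have $z_j=\mathrm i+\operatorname{Re}\zeta_j/B+O(B^{-2})$. Hence (5) gives $z_{\alpha'}\to\operatorname{sign}(T_{\alpha'}-\beta)$, and on the event above $z_l\to\alpha_l$. Choose $B$ so that, with probability greater than $1-\delta$, every bit of the block is at distance less than $r_0/4$ from its correct phase.

This event is open in $\zeta$. For small $r$ and large $g$, its probability under the actual law exceeds $1-3\delta/2$. With probability tending to one, it fails in at most $2\delta m$ blocks, which gives (R3). ∎

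*Proof of Theorem III.1.* By Theorem III.2 and Proposition IV.1, the second-order equilibria are exactly synchrony and the $\pm\theta^x$ with $x\in\mathcal C$. All are exponentially stable, and together they attract almost every state.

The law of a cue has a density, and so does its image at time $t_0$. Propositions IV.1 and IV.2 therefore show that $\theta^x$ is retrieved with probability tending to one. By symmetry, so is $-\theta^x$. From a cue for synchrony, the same arguments show that the pentagon locks near synchrony and stays there. The limit is then almost surely the synchronized state.

Only the sensors contribute to $n$ at leading order, so $n=(1+o(1))\,2Mmg$. Since $p=2|\mathcal C|+1$,
$$\frac{\ln p}n\ge(1-o(1))\frac{(1-\varepsilon)\ln M}{2Mg}=(1-o(1))\frac{1-\varepsilon}{(1+2\varepsilon)^2}\,I(\rho).$$
Running the construction with $\varepsilon/6$ in place of $\varepsilon$ completes the proof. ∎

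## V. Conclusions and future work

We have determined the leading term of the largest rate at which Kuramoto networks can retrieve memories from weak cues. It equals Shannon's bound, and it is reached by identical oscillators with equal attractive couplings, with every oscillator corrupted and no spurious stable states.

The construction is not a practical design. The threshold $\rho_0$ is very small, six cliques have size proportional to $n$, and we give no bound on the convergence time. It remains open whether graphs of bounded degree can reach the same rate, and what the optimal rate is at a fixed overlap.

## Appendix

The notation in each lemma is local to it, and asymptotic symbols refer to the limits taken there.

**Lemma A.1 (Attractive gadgets).** *Let $V$ be a polynomial in the cosines of finitely many phases, plus a linear function of their sines. Up to additive constants, $V$ is a $C^2$ limit of effective energies of gadgets.*

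*Proof.* At first we allow fields on the terminals, which provide all linear terms. We also replace (G2) by the existence of a *rest state* $\phi^0$ from which the flow converges to $\phi(\psi)$ for every $\psi$. The functions that can be approximated in this way form a closed convex cone.

*Quadratic terms.* Take a path of inner nodes $1,\dots,s$ between terminals $u$ and $v$, which may coincide. Put $d_j=e^{\mathrm i\phi_j}-e^{\mathrm i\phi_j^0}$ and
$$G=K\Bigl(\frac12\sum_j|d_j|^2-\frac1{10}\sum_{j<s}\langle d_j,d_{j+1}\rangle\Bigr)-\sqrt K\bigl(\langle d_1,e^{\mathrm i\psi_u}\rangle+\langle d_s,e^{\mathrm i\psi_v}\rangle\bigr).$$
Since $\frac12|d_j|^2=1-\cos(\phi_j-\phi_j^0)$, this is a network with nonnegative weights and fields.

The total field on node $j$ differs from $Ke^{\mathrm i\phi_j^0}$ by at most $0.4K+2\sqrt K$. For large $K$, the box $|\phi_j-\phi_j^0|\le1/2$ is therefore forward invariant and contains all second-order equilibria. On it the Hessian is positive definite by diagonal dominance, because $\cos(1/2)>0.6$. This gives (G1) and the rest state.

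Put $x_j=\sqrt K(\phi_j-\phi_j^0)$ and $t_j=\mathrm ie^{\mathrm i\phi_j^0}$. As $K\to\infty$, the minimizers stay bounded in $x$, and $G$ converges smoothly on compact sets to
$$\tfrac12x^\top Qx-x_1\langle t_1,e^{\mathrm i\psi_u}\rangle-x_s\langle t_s,e^{\mathrm i\psi_v}\rangle .$$
Here $Q$ is tridiagonal, with unit diagonal and $Q_{j,j+1}=-\langle t_j,t_{j+1}\rangle/10$. The effective energy converges in $C^2$ to the minimum of this expression over $x$.

Taking $s=1$, $u=v$ and $t_1\in\{1,\mathrm i\}$ gives both signs of $\cos^2\psi_u$. For $s=4$ and $t_1=t_4=1$, the coefficient of $\cos\psi_u\cos\psi_v$ is
$$-(Q^{-1})_{14}=-\frac{\prod_{j<4}\langle t_j,t_{j+1}\rangle}{10^3\det Q}.$$
The choices $t=(1,1,1,1)$ and $t=(1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3},1)$ give opposite signs. All quadratic polynomials in the cosines can thus be approximated.

*Higher degrees.* Let $\lambda$ be an affine function of the cosines. Add an inner node with phase $\varphi$, and approximate $-\lambda\cos\varphi-\sin\varphi$ by paths with a common $K$. This function has exactly two critical points in $\varphi$, both nondegenerate, with values $\mp f(\lambda)$, where $f(\lambda)=\sqrt{1+\lambda^2}$. Eliminating the paths first and then $\varphi$ proves (G1). It also shows that the effective energy tends to $-f(\lambda)$ in $C^2$.

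For the rest state, take $\varphi=\pi/2$ with the paths at rest. Decrease of the energy keeps $x$ bounded, so $\dot\varphi=O(1)$, while $x$ relaxes at a rate of order $K$. At time $K^{-1/2}$ the energy is therefore $-1+o(1)$, in the normalization above. This is below the value at the other critical point. The paths stay in their boxes, so the flow converges to the minimum.

For $d\ge3$, the derivative $f^{(d)}$ takes both signs, because $f^{(d-1)}$ is nonconstant and vanishes at $\pm\infty$. As $t\to0$, the function $-t^{-d}f(a+t\lambda)$, minus its Taylor terms of degree less than $d$, tends to $-f^{(d)}(a)\lambda^d/d!$ in $C^2$. Powers of affine functions span the polynomials, so induction on $d$ gives every polynomial.

*Start states.* An *anchor* for a field $h\ne0$ on node $v$ is a new inner node with field $K'h/|h|$, joined to $v$ with weight $|h|$. As $K'\to\infty$, its effective energy tends in $C^2$ to $-\langle h,e^{\mathrm i\psi_v}\rangle$, up to a constant.

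Replace the terminal fields by anchors. Give each old inner node $j$ the additional field $Re^{\mathrm i\phi_j^0}$, together with an anchor for the opposite field. By compactness, a neighborhood of $\phi^0$ lies in the basin of $\phi(\psi)$ for all $\psi$. For large $R$, the start state of the old nodes lies in this neighborhood.

Now let $K'\to\infty$. Property (G1) persists under small $C^2$ perturbations. The anchors start and remain within $O(1/K')$ of the directions of their fields, so the old nodes follow an $O(1/K')$ perturbation of their former flow. They therefore enter and remain in a small neighborhood of $\phi(\psi)$. The only equilibrium there is the minimum, which proves (G2). ∎

**Lemma A.2 (Locking is permanent).** *Let $\epsilon\le1/10$, and suppose*
$$\theta_i'=\frac1L\sum_{j=1}^L\sin(\theta_j-\theta_i)+e_i(\tau),\qquad |e_i|\le\epsilon^2 .$$
*Suppose that initially a set of at least $(1-\epsilon^2)L$ phases, the bulk, lies in an arc of length $\epsilon$. Lift all phases to within $\pi$ of its center. Then every bulk phase stays within $2\epsilon$ of the mean of the lifted phases forever.*

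*Proof.* When the diameter of the bulk equals $\epsilon$, its derivative is at most $-(1-\epsilon^2)\sin\epsilon+4\epsilon^2<0$. So the diameter never exceeds $\epsilon$, and bulk phases have speed at most $\epsilon+2\epsilon^2$.

A phase at lifted distance $5\pi/2$ from a bulk phase moves toward it with speed at least $(1-\epsilon^2)\cos\epsilon-2\epsilon^2$. That distance is therefore never exceeded. The mean is within $\epsilon+\frac{5\pi}2\epsilon^2\le2\epsilon$ of each bulk phase. ∎

**Lemma A.3 (Phase selected by an incoherent clique).** *For all $C\ge1$ and $\epsilon\in(0,1)$ there are $T,\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. Let unit complex numbers $z_1,\dots,z_L$, with average $Z$, obey*
$$z_i'=\tfrac12\bigl(Z+\eta h_i-\overline{(Z+\eta h_i)}\,z_i^2\bigr),\qquad |h_i(\tau)|\le C.$$
*Suppose that their initial empirical law is within $C\eta$ of uniform in the Wasserstein distance $W_1$. Suppose also that some $h$ with $|h|\le C$ satisfies*
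$$\int_0^T\frac1L\sum_i|h_i-h|\,d\tau\le\eta_0,\qquad |s|\ge\frac1C,\quad\text{where } s=\frac{Z(0)}\eta+h .$$
*Then $\bigl|Z-s/|s|\bigr|\le\epsilon$ at some time $\tau\le\ln^2\eta$.*

The equation is (1) for a clique, in the time $\tau=Lt$. The conclusion implies that the average of $\bigl|z_i-s/|s|\bigr|^2$ is at most $2\epsilon$. By Markov's inequality, Lemma A.2 then applies with a tolerance that tends to zero with $\epsilon$ and $\eta$.

*Proof.* On $[0,T]$, Gronwall's inequality gives $Z=O_T(\eta)$. Each $z_i$ thus moves by $O_T(\eta)$, and the average of $z_i^2$ stays $O_T(\eta)$. Averaging the equation gives $Z'=\frac12(Z+\eta h)$, up to an error whose integral in absolute value is $O_T(\eta\eta_0)$. Hence
$$Z(T)=\eta\bigl(se^{T/2}-h+O_T(\eta_0)\bigr).\tag{6}$$

Let $\Phi_\tau$ be the flow of $z'=\frac12(Z-\bar Zz^2)$, which consists of Möbius automorphisms of the disk. Put $a=\Phi_\tau(0)$. We work until $|a|$ first reaches $1-\epsilon/3$. Unless marked by a subscript, the constants below depend only on $C$ and $\epsilon$.

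During this time, $\Phi_\tau$ and its inverse have bounded derivatives on the circle. So $\Phi_\tau^{-1}(z_i)$ has speed $O(\eta)$, and the empirical law of these points is within $O(\eta(1+\tau))$ of uniform. The average of $\Phi_\tau$ over the circle is $a$, by the mean value property. Therefore
$$Z=a+O(\eta(1+\tau)),\qquad a'=\tfrac12a(1-|a|^2)+O(\eta(1+\tau)).\tag{7}$$
The variable $u=a/\sqrt{1-|a|^2}$ then satisfies $u'=u/2+O(\eta(1+\tau))$. Integrating from $T$ and using (6) gives, for $\tau\ge T$,
$$u(\tau)=\eta e^{\tau/2}\Bigl(s+O\bigl((1+T)e^{-T/2}\bigr)+O_T(\eta_0)\Bigr).$$
Choose $T$ large and then $\eta_0$ small. The direction of $a$ stays within $\epsilon/3$ of that of $s$, and $|a|$ reaches $1-\epsilon/3$ at time $2\ln(1/\eta)+O(1)$. At that time (7) gives $|Z-a|\le\epsilon/3$, which proves the claim. ∎
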